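# A Necessary and Sufficient Condition for Few-sweep Screening in Ultrahigh-dimensional Models of Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening procedure sweeps a few times through $p$ covariates and retains a small set that should contain the active ones. We determine which assumptions make this possible when the number $k$ of active covariates is fixed. Take any class of joint laws that is weakly compact in each dimension and closed under deleting and relabelling inactive covariates. Exactly one of two things happens. In the first case, a model-free algorithm with boundedly many sweeps and cost linear in $p$ retains a bounded set containing all active covariates, for $\log p$ up to a constant multiple of the sample size $n$. In the second, the class contains a latent variable model in which an active covariate has arbitrarily many conditionally independent decoys. Then, whatever $n$ is, every sweep procedure retaining $o(p)$ covariates fails if its number of sweeps times its memory is $o(p)$. No complexity hypothesis is used.

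For linear models with bounded fourth moments and for Gaussian single-index models, with $k\ge2$ coefficients bounded away from zero and infinity, we evaluate the criterion exactly under sparse eigenvalue, restricted isometry and identifiability conditions of every order $d\ge 2k$. For example, the critical restricted isometry constant of order $2k$ is $0.7445\ldots$, against $0.7071\ldots$ for $\ell_1$ minimization.

**Keywords:** Screening consistency, Model-free screening, Memory lower bounds, Model selection consistency.

## 1 Introduction

In genome wide association studies and similar problems, the covariates are too numerous for all small models to be compared. The usual remedy has two steps. A few sweeps through the covariates reduce them to a short list, and a careful method is then applied to the list. The second step is useless if the first has lost an active covariate.

Many sufficient conditions for the first step are known. They have been given for marginal and iterated screening (Fan and Lv (2008), Fan et al. (2009), Zhang et al. (2018)), forward regression (Wang (2009)) and model-free dependence measures (Li et al. (2012)). Each belongs to a particular algorithm. Wang et al. (2015) give a necessary and sufficient condition for the consistency of a linear screening rule. For independent covariates, staircase conditions describe what can be learned one coordinate at a time (Abbe et al. (2022), Joshi et al. (2024)).

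In the Bayesian literature, Mukhopadhyay and Dutta (2016) study the regime in which the true model has fixed size and $\log p=O(n)$. They screen by repeatedly replacing one member of a model of size $d$, at a cost linear in $p$. Their central assumption is identifiability: every small model that omits an active covariate leaves part of the signal unexplained. Their screening theorem concerns the best model of size $d$, and does not show that the search reaches it. This raises the question of which assumptions allow *any* search of this kind to succeed.

Existing lower bounds do not answer it. Those of Zhang et al. (2014), Buhai et al. (2024), Kelner et al. (2024) and Lin et al. (2026) concern particular ill-conditioned linear problems and rest on hardness hypotheses. The memory and communication bounds of Steinhardt and Duchi (2015) and Braverman et al. (2016) split the data by observation, whereas screening splits them by covariate.

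In this paper we answer the question for fixed sparsity, for every compact class of models that is closed under deletion and relabelling of inactive covariates. The covariates may be arbitrarily dependent and the response may follow any model. We show that there is only one obstruction, which we call a decoy system, and that one algorithm succeeds whenever it is absent. We then compute exact thresholds under three standard design conditions, including that of Mukhopadhyay and Dutta.

The scope has two limits. The impossibility results concern sweep procedures and procedures that query low-dimensional population laws, not all polynomial-time algorithms. Also, the constants of the general algorithm are very large and come from a compactness argument. For linear models we give a second algorithm with explicit constants.

Section 2 describes the setup, the obstruction and the algorithm. Section 3 states the results, and Section 4 contains the proofs.

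## 2 Decoys and the Screening Algorithm

### 2.1 Setup

Fix $k\ge1$ and let $T=\{1,\dots,k\}$. A *model* is a law $P$ of a real random vector $(Y,X_1,\dots,X_p)$ with $p\ge k$. The covariates indexed by $T$ are called active. The data are $n$ independent observations whose laws have average $P$. This covers both i.i.d. sampling and non-stochastic designs. The $p$ columns are presented in an unknown order.

A set of assumptions is a class $\mathcal C=\bigcup_{p\ge k}\mathcal C_p$ of models. We require the following.

- **(C1)** Deleting or permuting inactive covariates keeps a model in $\mathcal C$.
- **(C2)** Each $\mathcal C_p$ is compact under weak convergence.

Bounds on eigenvalues, correlations and the separation between models all satisfy (C1). Condition (C2) asks, in effect, that these bounds be non-strict, with constants free of $n$.

A *sweep procedure* reads the columns $N$ times in the given order, and carries at most $M$ bits from one column to the next. It may apply any measurable computation to the current column. It has free access to the response vector, its position and random bits. From these and its final memory it outputs at most $D$ positions. At finite precision, this includes marginal and iterated screening, forward regression and the replacement search of Mukhopadhyay and Dutta (2016).

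We write TV for total variation distance, $\mathcal L$ for a law, and $H$ and $I$ for entropy and mutual information in nats.

### 2.2 Decoy Systems

A *decoy system* consists of a nonempty set $J\subseteq T$ and random variables $(Z,Y,X_T)$. Here $Z$ takes values in a standard Borel space, and $Y$ and $X_{T\setminus J}$ are functions of $Z$. For $j\in J$, put $\nu_j=\mathcal L(X_j\mid Z)$. Given $(Z,X_T)$, draw independent *decoys*
$$U_{j,i}\sim\nu_j,\qquad j\in J,\ i\ge1 .$$
Let $P^{(r)}$ be the model whose inactive covariates are the $U_{j,i}$ with $i\le r$.

The class $\mathcal C$ *contains* the system if $P^{(r)}\in\mathcal C$ for all $r$. An active covariate $j$ is *masked* in $\mathcal C$ if $\mathcal C$ contains a system with $j\in J$.

Decoys resemble the knockoffs of Candès et al. (2018), but they imitate only one active covariate at a time. The variables $X_J$ may be strongly dependent given $Z$, so the true model may still be identifiable.

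### 2.3 Screening Algorithm

The algorithm has one integer parameter $m$. It is a forward search that follows one candidate for every value of a score, instead of only the best candidate.

**Algorithm 1.**

1. *Initialization.* Round every entry to the nearest point of $A=\{i/m:i\in\mathbb Z,\ |i|\le m^2\}$. Start with the empty list.
2. *Evaluation.* For each current list, of length $t$ say, and each covariate outside it, form the table of joint relative frequencies of the response, the list and that covariate. Round each of its $|A|^{t+2}$ entries down to a multiple of $m^{-2}|A|^{-t-2}$. Covariates with equal rounded tables form a group. For each group, form a new list by appending the group's first member.
3. *Replication.* Perform the evaluation step $m^4$ times, each time on the new lists. Output every covariate that appeared on a list.

**Remark 2.1.** Each evaluation step takes one sweep. The number of groups, and hence of lists, is bounded by a function of $m$ alone. For fixed $m$, the output is therefore of bounded size, the memory is $O(n+\log p)$ bits, and the cost is $O(np)$ operations.

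## 3 Consistency of Screening

### 3.1 Results for General Models

**Theorem 3.1.** *Let $\mathcal C$ satisfy (C1) and (C2). There is $m_0$ with the following property. If $m\ge m_0$ and $\log p\le n/m^4$, then for every model in $\mathcal C_p$ and every order of the columns, Algorithm 1 retains all unmasked active covariates with probability at least $1-C_me^{-n/m^2}$. The constant $C_m$ depends only on $m$.*

Masked covariates are out of reach, however many observations are available.

**Theorem 3.2.** *Let $\mathcal C$ satisfy (C1) and contain a decoy system with set $J$. For every $p\ge k$ there are a model in $\mathcal C_p$ and a random order of its columns for which the following hold.*

*(a) For any number of i.i.d. observations, a sweep procedure retains some member of $J$ with probability at most*
$$\frac{2kD}{p}+\Big(\frac{k^3NM}{p}\Big)^{1/2}.$$

*(b) Suppose instead that a procedure has unlimited memory and, in place of data, makes $R$ adaptive requests for the exact joint law of $Y$ and at most $s$ covariates. If it outputs at most $D$ positions, the same probability is at most $2kD/p+2k^2s^2R/p^2$.*

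The two theorems give the characterization.

**Corollary 3.1.** *Under (C1) and (C2), the following are equivalent as $p\to\infty$. Success means retaining all active covariates, and its probability is taken in the worst case over $\mathcal C_p$ and over column orders.*

1. *$\mathcal C$ contains no decoy system.*
2. *With $n=O(\log p)$, some sweep procedure with $N,D=O(1)$ and $M=O(\log p)$ succeeds with probability tending to one.*
3. *For some sample sizes, some sweep procedure with $NM=o(p)$ and $D=o(p)$ succeeds with probability bounded away from zero.*

There is no intermediate case. If $\sqrt p$ sweeps with $p^{0.4}$ bits can reduce the covariates to $p/\log p$, then boundedly many sweeps can reduce them to a bounded set.

**Remark 3.1.** Suppose that, for each bounded continuous $f$, the sums $\sum_i|\mathrm{Cov}(f(X_l),f(X_i))|$ are bounded over $l$ and over the class. Two decoys of $j$ have covariance $\mathrm{Var}\,\nu_j(f)$ after applying $f$, so $\nu_j$ must be non-random. Each $X_j$ with $j\in J$ is then independent of $(Y,X_{T\setminus J})$. Thus screening is possible whenever no model in the class has such a nonempty set $J$. This extends the staircase criterion of Joshi et al. (2024) to weakly dependent covariates.

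### 3.2 Results for Linear and Single-index Models

Fix $k\ge2$, $d\ge2k$ and $0<b_0\le1$. Assume $b_0\le|\beta_j|\le1$ for $j\in T$, and $EX_i^2\le1$ for all $i$. The response follows one of two models.

- **(L)** $Y=\beta'X_T+e$ with $E(eX_i)=0$ for all $i$. The fourth moments of $e$ and of every $X_i$ are at most a fixed $K\ge3$.
- **(S)** $X$ is centred Gaussian, and $\mathcal L(Y\mid X)=G(\cdot\mid\beta'X_T)$ for a fixed, weakly continuous, non-constant kernel $G$.

Model (S) includes Gaussian linear regression, logistic regression and phase retrieval. Let $\Sigma=EXX'$ and $\theta>0$. We consider three design conditions.

- **(D1)** All principal submatrices of $\Sigma$ of order at most $d$ have eigenvalues at least $\theta$.
- **(D2)** All these eigenvalues lie in $[\theta,1]$.
- **(D3)** If a set $\alpha$ of at most $d$ covariates omits an active one, then $\min_bE(\beta'X_T-b'X_\alpha)^2\ge\theta$.

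The first is the sparse eigenvalue condition, and the second is a rescaled restricted isometry condition. The third is the population form of assumption (A4) of Mukhopadhyay and Dutta (2016). Define
$$\theta_1=\frac{k}{k+(1+\sqrt{d-k})^2},\qquad
\theta_2=\frac{k}{k+(\sqrt d+\sqrt{d-k})^2},\qquad
\theta_3=\frac{k^2}{\big(1+\sqrt{d+(k-1)(k-2)}\big)^2}.$$

**Theorem 3.3.** *Let $\mathcal C$ be defined by (L) or (S) together with (D$i$), where $i\in\{1,2,3\}$. Then $\mathcal C$ satisfies (C1) and (C2). If $\theta>\theta_i$, no active covariate is masked. If $\theta\le\theta_i$, then $\mathcal C$ contains a decoy system with $J=T$.*

The thresholds are exact for each $k$ and $d$, and they do not depend on the link.

**Remark 3.2.** A restricted isometry constant $\delta$ of order $d$ corresponds to $\theta=(1-\delta)/(1+\delta)$. With $\rho=\sqrt{1-k/d}$, screening is therefore possible exactly when $\delta<(1+\rho)/(3-\rho)$. The condition of Cai and Zhang (2014) for $\ell_1$ minimization, which is sharp as $k$ grows, is $\delta<\rho$.

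| $d/k$ | 2 | 3 | 4 |
|---|---|---|---|
| $\ell_1$ minimization | 0.707 | 0.816 | 0.866 |
| Best sweep procedure | 0.745 | 0.832 | 0.874 |

**Remark 3.3.** Condition (D3) forces $\theta\le1$, and $\theta_3\to1$ when $k$ grows with $d/k$ fixed. Separation from models of size proportional to $k$ is thus almost never enough on its own. For a fixed $\theta<1$ and large $k$, the required order is $d\sim k^2(1/\theta-1)$. Mukhopadhyay and Dutta also assume that the largest eigenvalue of the sample Gram matrix is $p^{o(1)}$. For standardized columns this eigenvalue is at least $p/n$, so that assumption is unavailable when $p$ is exponential in $n$.

#### 3.2.1 An Algorithm with Explicit Constants

For fixed linear designs, the same thresholds are attained by a version of herding (Welling (2009)) in which no column is reused. Write $\mathbf X$ for the design matrix and $\langle u,v\rangle=u'v/n$, and fix an integer $L$.

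**Algorithm 2.** A node is a set $S$ of columns with coefficients $\gamma\in(L^{-1}\mathbb Z\cap[-1,1])^S$. Start from the empty node, and repeat the following $k$ times.

1. *Evaluation.* For each current node and each $B'\in L^{-1}\mathbb Z\cap(0,k]$, choose signed columns $u_1,\dots,u_L$ in turn. Among the columns outside $S$ and not yet used in this run, $u_t$ minimizes
$$\Big\langle u,\ B'\sum_{s<t}u_s-(t-1)(\mathbf y-\mathbf X_S\gamma)\Big\rangle .$$
Stop early if no column remains.
2. *Branching.* Form new nodes by adding any one chosen column with any grid coefficient.

Output all chosen columns. The algorithm takes $kL$ sweeps, retains at most $(3kL^3)^k$ columns, and has cost linear in $p$.

**Theorem 3.4.** *Let $\mathbf y=\mathbf X_T\beta+\mathbf e$, with $\mathbf X$ non-stochastic, $\mathbf e\sim N(0,\sigma^2I_n)$ and $b_0\le|\beta_j|\le1$. Suppose $\Sigma=\mathbf X'\mathbf X/n$ has diagonal at most one and satisfies (D$i$) with $\theta=\theta_i+\epsilon$, $\epsilon>0$. If $L\ge36kd^4/(b_0\epsilon^2)$, then Algorithm 2 retains $T$ with probability at least $1-2p\exp\{-n/(2\sigma^2L^2)\}$.*

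#### 3.2.2 Model Selection Consistency

We finally return to the priors of Mukhopadhyay and Dutta (2016). These are inclusion probability $1/p$, a $N(0,g_n\sigma^2I)$ prior on the coefficients, and Jeffreys prior on $\sigma^2$. We take $ng_n=p^{8d}$, which is larger than their choice.

**Theorem 3.5.** *Consider i.i.d. observations from a Gaussian linear model with unit-variance covariates, fixed $\sigma^2>0$ and $|\beta_j|\le1$, satisfying (D3) for some $\theta>0$. There is $c>0$ such that, if $n\to\infty$ and $n\le p\le e^{cn}$, then with probability tending to one $T$ has the highest posterior probability among all models of size at most $d$.*

For $\theta>\theta_3$ and small enough $c$, Algorithm 1 followed by maximization of the posterior over retained subsets of size at most $d$ is therefore consistent, at a cost linear in $p$. For $\theta\le\theta_3$ the maximizer over all models of size at most $d$ is still correct. In the worst case, however, no sweep procedure with $NM=o(p)$ finds it.

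## 4 Appendix

### 4.1 Auxiliary Results

The first lemma is deterministic. It uses an entropy increment, in the manner of Tao (2006) and Raghavendra and Tan (2012). Its successive representatives are a finite analogue of the Morley sequences of model theory. Combining such a lemma with closure under deletion follows the pattern of Alon and Shapira (2008).

**Lemma 4.1.** *Let $m\ge2k$, and suppose Algorithm 1 misses an active covariate $j_0$ on some data set. Then there are a decoy system with $j_0\in J$ and $m|J|$ distinct inactive columns with the following property. The empirical law of the rounded response, active columns and these inactive columns is within*
$$\epsilon_m=k/m+2k^2\sqrt{2\log|A|/m}$$
*of the system's law $P^{(m)}$ in total variation.*

*Proof.* Regard the rounded columns as random variables under the empirical law. We follow one chain of lists. At step $t=0,\dots,m^4-1$, let the target $j(t)$ be the member of $T$ congruent to $t+1$ modulo $k$. If that covariate is already on the list, let $j(t)=j_0$. Append the first member $U_t$ of the target's group. Put $Z_t=(Y,U_0,\dots,U_{t-1})$. By the definition of the groups,
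$$E\,\mathrm{TV}\{\mathcal L(U_t\mid Z_t),\mathcal L(X_{j(t)}\mid Z_t)\}\le m^{-2}.\tag{4.1}$$

Consider
$$\Phi_t=H(X_T\mid Z_t)+\sum_{j\in T}H(X_j\mid Z_t).$$
Each term is non-increasing in $t$, and $0\le\Phi_t\le2k\log|A|$. Divide the steps into windows of length $km$. An active covariate is appended in at most $k$ windows, which leaves at least $\lfloor m^3/k\rfloor-k\ge m^3/(2k)$ others. In one of these, $\Phi$ drops by at most $\delta=4k^2\log|A|/m^3$.

Let $Z$ be the value of $Z_t$ at the start of this window, and let $J$ be the set of active covariates not on the list. Then $j_0\in J$, every $U_t$ in the window is inactive, and each $j\in J$ is the target at least $m$ times.

For $t$ in the window, $I(U_t;X_T\mid Z_t)$ and $I(X_{j(t)};Z_t\mid Z)$ are drops of terms of $\Phi$, so both are at most $\delta$. The inequalities of Pinsker and Jensen give
$$E\,\mathrm{TV}\{\mathcal L(U_t\mid Z_t,X_T),\mathcal L(U_t\mid Z_t)\}\le\sqrt{\delta/2},$$
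$$E\,\mathrm{TV}\{\mathcal L(X_{j(t)}\mid Z_t),\mathcal L(X_{j(t)}\mid Z)\}\le\sqrt{\delta/2}.$$
With (4.1), the expected distance from $\mathcal L(U_t\mid Z_t,X_T)$ to $\mathcal L(X_{j(t)}\mid Z)$ is at most $m^{-2}+\sqrt{2\delta}$.

Couple the $km$ variables of the window, one at a time, with decoys of the system $(J,Z,Y,X_T)$. The coupling fails with probability at most $km(m^{-2}+\sqrt{2\delta})=\epsilon_m$. Discarding the surplus decoys of $j_0$ completes the proof. ∎

**Lemma 4.2.** *Allow variables to take values in $[-\infty,\infty]$. Any sequence of decoy systems with a common $J$ has a subsequence along which, for every $r$, the laws $P^{(r)}$ converge weakly to those of one decoy system with set $J$.*

*Proof.* Replace $Z$ by $Z^*=(Y,X_{T\setminus J},(\nu_j)_{j\in J})$. By the tower property, this changes neither $\nu_j$ nor $P^{(r)}$. The pair $(Z^*,X_J)$ takes values in a compact metric space, so its law converges along a subsequence.

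For continuous $f$ and $g$, the identity $E\{f(X_j)g(Z^*)\}=E\{\nu_j(f)g(Z^*)\}$ passes to the limit. Hence $\nu_j=\mathcal L(X_j\mid Z^*)$ in the limit as well. Finally,
$$E\Big\{g(Y,X_T)\prod_{j,i}f_{j,i}(U_{j,i})\Big\}=E\Big\{g(Y,X_T)\prod_{j,i}\nu_j(f_{j,i})\Big\}$$
converges for continuous $g$ and $f_{j,i}$. Such products determine weak convergence. ∎

In the remaining lemmas we use the setting of Section 3.2, and $\|\cdot\|$ applied to a random variable is its $L^2$ norm. For nonempty $J\subseteq T$, put
$$B=\sum_{j\in J}|\beta_j|,\qquad \mu=B^{-1}\sum_{j\in J}\beta_jX_j .$$

**Lemma 4.3.** *If a class of Theorem 3.3 contains a decoy system, then $E(\mu\mid Z)=\mu$.*

*Proof.* The coefficient vectors valid for $P^{(r)}$ form nonempty compact sets that decrease with $r$. Hence one $\beta$ serves for all $r$. Put $F_j=E(X_j\mid Z)$, $W_j=X_j-F_j$ and $W=\sum_{j\in J}\beta_jW_j$. We must show that $W=0$.

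Under (L), $E(F_je)=E(U_{j,1}e)=0$ for $j\in J$, so $E(We)=0$. Since $Y$ is a function of $Z$, we get $0=E(WY)=EW^2$.

Under (S), the decoys of $j$ form an exchangeable Gaussian sequence whose averages converge to $F_j$. Thus $\nu_j=N(F_j,v_j)$ for a constant $v_j$, and each $W_j$ is independent of $Z$. The vectors $F=(F_j)_{j\in T}$ and $(W_j)$ are functions of the covariates. They are jointly Gaussian and uncorrelated with each other.

Suppose $W\ne0$. Then for some $j$ with $v_j>0$ we have $W=cW_j+W'$, where $c\ne0$ and $W'$ is Gaussian and independent of $(F,W_j)$. Choose a bounded continuous $f$ for which $\psi(x)=\int f\,dG(\cdot\mid x)$ is not constant. Put $\tilde\psi(x)=E\psi(x+W')$. Then
$$E\{f(Y)\mid F,W_j\}=\tilde\psi(\beta'F+cW_j).$$
The left side does not depend on $W_j$, because $W_j$ is independent of $(Y,F)$. So $\tilde\psi$ is constant. Gaussian convolution is injective on bounded continuous functions, so $\psi$ is constant, a contradiction. ∎

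The next lemma is a form of Maurey's sampling argument. Lecué and Mendelson (2017) use that argument for $\ell_1$ recovery.

**Lemma 4.4.** *Assume (D$i$). Let $u_1,\dots,u_L$, with $L\ge d$, be distinct inactive covariates with signs attached. Suppose their average $\bar u$ satisfies $\|\bar u-\mu\|\le\zeta$. Then $\theta\le\theta_i+d^2\eta$, where $\eta=2\zeta+1/(L-1)$.*

*Proof.* Sample $V_1,\dots,V_d$ from $u_1,\dots,u_L$ without replacement. Independently, let $V_0=\mathrm{sign}(\beta_j)X_j$, where $j\in J$ has probability $|\beta_j|/B$. Write $\mathbb E$ for the average over these choices. Put $a=\|\mu\|^2$ and $w_s=\mathbb E\|V_s\|^2\le1$, so that $w_1=\dots=w_d$.

We have $\mathbb EV_0=\mu$ and $\mathbb EV_s=\bar u$ for $s\ge1$. For distinct $s,t\ge1$, the average inner product of $V_s$ and $V_t$ is $(L\|\bar u\|^2-w_1)/(L-1)$. So every off-diagonal entry of the average Gram matrix of $(\mu,V_0,\dots,V_d)$ is within $\eta$ of $a$. Therefore
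$$\mathbb E\Big\|c\mu+\sum_sc_sV_s\Big\|^2=a\Big(c+\sum_sc_s\Big)^2+\sum_s(w_s-a)c_s^2,\tag{4.2}$$
up to an error of at most $\eta(|c|+\sum_s|c_s|)^2$. Put $r=d-k$.

*Case I: (D1) and (D2).* Let $h=1$ under (D1) and $h=d$ under (D2). In both cases $\|h^{-1/2}\sum_{s=1}^hV_s\|\le1$. By (4.2), $ah+w_1-a\le1+d\eta$. Set
$$z=\frac B{\sqrt h+\sqrt r},\qquad R=B\mu-\frac z{\sqrt r}\sum_{s=1}^rV_s .$$
This is a combination of at most $d$ covariates. Its coefficient vector has squared length
$$\ell^2=\sum_{j\in J}\beta_j^2+z^2\ge B^2/k+z^2=z^2/\theta_i,$$
and its $\ell_1$ norm is at most $\sqrt d\,\ell$. Since $B-z\sqrt r=z\sqrt h$, equation (4.2) gives
$$\theta\ell^2\le\mathbb E\|R\|^2\le z^2(ah+w_1-a)+d\eta\ell^2 .$$
Hence $\theta\le\theta_i(1+d\eta)+d\eta\le\theta_i+d^2\eta$.

*Case II: (D3).* Put $\Gamma=\{(B-1)_+^2+r+1\}^{1/2}$, $z=B/(1+\Gamma)$ and $\rho=z(B-1)_+/\Gamma$, so that $0\le\rho\le1$. Let
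$$R=\rho V_0+(1-\rho)B\mu-\frac z\Gamma\sum_{s=1}^{r+1}V_s .$$
The coefficient of the sampled $X_j$ in $R$ has absolute value $\rho+(1-\rho)|\beta_j|\ge|\beta_j|$. Let $\alpha$ consist of $T\setminus\{j\}$ and the $r+1$ sampled inactive covariates, so that $|\alpha|=d$. A multiple of $R$, with factor at most one, has the form $\beta'X_T-b'X_\alpha$. Thus $\theta\le\|R\|^2$.

The displayed coefficients of $R$ sum to $z$, and their absolute values sum to at most $2k$. The squares of the coefficients of $V_0,\dots,V_{r+1}$ sum to $z^2$. By (4.2),
$$\theta\le az^2+(1-a)z^2+4k^2\eta\le z^2+d^2\eta .$$
Finally, $z$ increases with $B$. This is clear for $B\le1$, and for $B>1$ the derivative has the sign of $\Gamma+r+1-(B-1)>0$. As $B\le k$, we get $z^2\le\theta_3$. ∎

The extremal design is a one-factor model whose active idiosyncratic parts sum to zero. It is related to the negatively spiked designs of Buhai et al. (2024) and Kelner et al. (2024).

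**Lemma 4.5.** *For $a,v>0$, put $s=vk/(k-1)$. Let $F\sim N(0,a)$ and $(W_1,\dots,W_k)\sim N(0,s(I-\mathbf 1\mathbf 1'/k))$ be independent. Let $X_j=F+W_j$ and $\beta_j=1$ for $j\in T$. Let each inactive covariate be $F$ plus an independent $N(0,v)$ variable. For each $i$ there are $a,v$ with $a+v\le1$ such that (D$i$) holds with $\theta=\theta_i$, for any number of inactive covariates.*

*Proof.* Write a coefficient vector as $c=(c_T,c_U)$, and let $\bar c$ be the average of $c_T$. Then
$$q(c):=E(c'X)^2=a\Big(\sum_lc_l\Big)^2+s\|c_T-\bar c\mathbf 1\|_2^2+v\|c_U\|_2^2 .$$

*Case I: (D1) and (D2).* With $h$ and $r$ as in Lemma 4.4, take
$$z=\frac k{\sqrt h+\sqrt r},\qquad a=\frac{\theta}{z\sqrt h},\qquad v=\theta\Big(1+\frac{\sqrt r}z\Big).$$
Then $v>\theta$ and $ah+v=1$. When $h=d$, we have $ad=v=1/2$.

By interlacing, it suffices to consider submatrices with $t$ active and $d-t$ inactive covariates. For $t=0$ the eigenvalues are $v$ and $v+ad$. For $t\ge1$, zero-sum vectors on the active part have eigenvalue $s$, and zero-sum vectors on the inactive part have eigenvalue $v$. On the remaining plane the matrix acts as
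$$vI+ad\,e_1e_1'-v\frac{t-1}{k-1}e_2e_2'.$$
Here $e_1$ and $e_2$ are the normalized indicators of all $d$ coordinates and of the $t$ active ones. When $h=d$, every eigenvalue is therefore at most $\max(s,v+ad)\le1$.

Since $(e_1'e_2)^2=t/d$, the Sherman–Morrison formula shows that the eigenvalues on the plane are at least $\theta$ if and only if
$$v\,\frac{t-1}{k-1}\Big(1-\frac{at}{v-\theta+ad}\Big)\le v-\theta.\tag{4.3}$$
Equality holds exactly when $\theta$ is an eigenvalue. For $t=k$, the vector with active entries $1$ and inactive entries $-z/\sqrt r$ has sum $z\sqrt h$, and it is an eigenvector with eigenvalue $\theta$. So equality holds at $t=k$. The left side of (4.3) increases on $1\le t\le d/2$, and $k\le d/2$. Hence (4.3) holds for all $t\le k$.

*Case II: (D3).* Let $\Gamma^2=d+(k-1)(k-2)$, $a=1/(1+\Gamma)$ and $v=1-a$. Suppose a model omits a set $O$ of $t\ge1$ active covariates. It then has at most $d-k+t$ inactive ones. The coefficient vector $c$ of its residual equals one on $O$, so
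$$1=\frac1t\sum_{j\in O}(c_j-\bar c)+\frac1k\sum_lc_l-\frac1k\mathbf 1'c_U .$$
By the Cauchy–Schwarz inequality,
$$1\le q(c)\Big\{\frac{1/t-1/k}s+\frac1{k^2a}+\frac{d-k+t}{k^2v}\Big\}
=\frac{q(c)}{k^2}\Big\{\frac1a+\frac{d+(k-t)(k-1-t)/t}v\Big\}.$$
The last bracket is largest at $t=1$, where it equals $(1+\Gamma)^2$. Thus $q(c)\ge\theta_3$. ∎

### 4.2 Main Results

**Proof of Theorem 3.1.** Call a data set *$m$-typical* for $P$ if the following holds for every set of at most $km$ inactive covariates. The empirical law of the rounded response, active covariates and that set is within $1/m$, in total variation, of the corresponding law under $P$.

Apply Hoeffding's inequality to each event of each such table. The data are atypical with probability at most $C_mp^{km}e^{-2n/m^2}$. For $m\ge k$ and $\log p\le n/m^4$, this is at most $C_me^{-n/m^2}$.

It remains to show that, for all large $m$, an unmasked $j_0$ is retained on every data set that is $m$-typical for some model in $\mathcal C$. Suppose this fails for infinitely many $m$, with models $P_m\in\mathcal C$. Lemma 4.1 gives a decoy system and selected inactive columns for each such $m$. Pass to a subsequence on which $J\ni j_0$ is constant. By Lemma 4.2, we may also assume that the systems converge to one with laws $P^{(r)}$.

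Fix $r$. Let $P_{m,r}$ be the marginal of $P_m$ on the response, the active covariates, and the first $r$ selected columns for each $j\in J$. By (C1), $P_{m,r}\in\mathcal C_{k+r|J|}$. After rounding, it is within $\epsilon_m+1/m$ of the corresponding law of the $m$th system, and $\epsilon_m\to0$. Rounding moves each coordinate by at most $1/m$ in the metric $|\arctan x-\arctan y|$.

Hence $P_{m,r}\to P^{(r)}$ weakly on the compactified space. By (C2), $\mathcal C_{k+r|J|}$ is compact, and so closed, among laws on that space. Therefore $P^{(r)}\in\mathcal C$ for every $r$. This says that $j_0$ is masked, a contradiction. ∎

**Proof of Theorem 3.2.** Put the covariates in $T\setminus J$ first. Divide the other positions into consecutive blocks, one for each $j\in J$, of sizes $r_j\ge\lfloor p/k\rfloor\ge p/(2k)$. Put $X_j$ at an independent uniform position $\iota_j$ in block $j$, and fill the rest of the block with its decoys. By (C1), this model is in $\mathcal C_p$. Call the resulting experiment $\mathbb P$.

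Let $\mathbb Q$ be the experiment in which the positions $\iota_j$ also hold decoys. Under $\mathbb Q$, the output is independent of $\iota=(\iota_j)$. It therefore contains some $\iota_j$ with probability at most $2kD/p$.

(a) We use the rectangle and information arguments developed for set disjointness (Razborov (1992), Bar-Yossef et al. (2004)). Condition throughout on the $n$ values of $Z$ and on the random bits of the procedure. This fixes the response and the columns in $T\setminus J$. Under $\mathbb Q$, the remaining columns are independent, with a common law $\omega_j$ in block $j$. Under $\mathbb P$, the columns at the positions $\iota$ have a joint law $\omega$ whose marginals are the $\omega_j$.

Let $\Pi$ record the memory at the end of every block in every sweep. It determines the output, and $H(\Pi)\le kNM$. Each event $\{\Pi=\pi\}$ is a product of events, one for each block. Let $f^\pi_{j,l}$ be the density, with respect to $\omega_j$, of column $l$ of block $j$ under $\mathbb Q(\cdot\mid\Pi=\pi)$. The product structure gives
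$$\mathbb P(\Pi=\pi\mid\iota)=\mathbb Q(\Pi=\pi)\int\prod_{j\in J}f^\pi_{j,\iota_j}(x_j)\,d\omega(x)$$
whenever $\mathbb Q(\Pi=\pi)>0$.

For nonnegative numbers, $1-\prod_jf_j\le\sum_j(1-f_j)_+$. The total variation distance between the two laws of $(\Pi,\iota)$ is therefore at most
$$\sum_{j\in J}E_{\mathbb Q}\int(1-f^\Pi_{j,\iota_j})_+\,d\omega_j
\le\sum_{j\in J}\Big\{\frac1{2r_j}\sum_{l=1}^{r_j}I_{\mathbb Q}(\Pi;\text{column }l\text{ of block }j)\Big\}^{1/2}.$$
The last step uses the inequalities of Pinsker and Jensen. The columns are independent under $\mathbb Q$, so all these mutual informations sum to at most $H(\Pi)$. By the Cauchy–Schwarz inequality, the right side is at most $(k^3NM/p)^{1/2}$. This proves (a).

(b) A request containing at most one of the positions $\iota_j$ has the same answer under $\mathbb P$ and $\mathbb Q$. Under $\mathbb Q$, the requests are independent of $\iota$. Each contains two of these positions with probability at most $\binom s2(2k/p)^2$. So the two runs agree except with probability $2k^2s^2R/p^2$. ∎

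**Proof of Corollary 3.1.** Theorem 3.1 with $n=\lceil m_0^4\log p\rceil$, together with Remark 2.1, shows that 1 implies 2. Clearly 2 implies 3. By Theorem 3.2(a), 3 implies 1. ∎

**Proof of Theorem 3.3.** Condition (C1) is immediate. Each (D$i$) is an intersection of closed conditions on $(\Sigma,\beta)$. Under (L), the fourth moment bounds give tightness, survive weak limits, and make second moments continuous. Under (S), $\mathcal C_p$ is a continuous image of a compact set of pairs $(\Sigma,\beta)$. This proves (C2).

Suppose $\mathcal C$ contains a decoy system. Take $L$ decoys, of which a proportion tending to $|\beta_j|/B$ belong to $j$ and carry the sign of $\beta_j$. As $L\to\infty$, their average converges in $L^2$ to $E(\mu\mid Z)$, which equals $\mu$ by Lemma 4.3. Lemma 4.4 then gives $\theta\le\theta_i$.

Conversely, let $\theta\le\theta_i$ and take the design of Lemma 4.5. There $\beta'X_T=kF$. Generate $Y$ from $kF$, using independent standard normal noise under (L) and the kernel $G$ under (S). Put $Z=(F,Y)$. Each active covariate has conditional law $N(F,v)$ given $Z$. The inactive covariates are independent draws from this law given $(Z,X_T)$. This is a decoy system in $\mathcal C$ with $J=T$. ∎

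**Proof of Theorem 3.4.** With the stated probability, $|\langle u,\mathbf e\rangle|\le1/L$ for every column $u$. Assume this event.

Consider a node with $S\subsetneq T$ and $|\gamma_j-\beta_j|\le1/L$ for $j\in S$. The empty node is of this kind. It suffices to show that some run from such a node chooses an active column, since the node then has a child of the same form with one more active covariate.

Put $J=T\setminus S$, and take the run with $|B'-B|\le1/L$. Suppose it chooses no active column, so that it lasts all $L$ steps. Let $\Delta_t=\sum_{s\le t}(u_s-\mu)$. At step $t$, the score of any signed column $u$ differs from $B\langle u,\Delta_{t-1}\rangle$ by at most $(t-1)(k+2)/L$. The vector $\mu$ is a convex combination of signed columns that are still available. Hence
$$\langle u_t-\mu,\Delta_{t-1}\rangle\le\frac{2(t-1)(k+2)}{LB}.$$
Since $\|u_t-\mu\|\le2$, summing over $t$ gives $\|\Delta_L\|^2\le4L+2L(k+2)/B$. As $B\ge b_0$ and $k\ge2$, this yields $\|\bar u-\mu\|^2\le6k/(b_0L)$.

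Lemma 4.4, applied to the empirical law of the rows, now gives
$$\theta<\theta_i+6d^2\sqrt{k/(b_0L)}\le\theta_i+\epsilon,$$
a contradiction. ∎

**Proof of Theorem 3.5.** In this proof norms are Euclidean. The posterior probability of $\alpha$ is proportional to
$$(p-1)^{-|\alpha|}\,|I+g_n\mathbf X_\alpha'\mathbf X_\alpha|^{-1/2}R_\alpha^{-n/2},\qquad R_\alpha=\min_b\{\|\mathbf y-\mathbf X_\alpha b\|^2+\|b\|^2/g_n\}.$$
Here $R_\alpha$ is at least the residual sum of squares of $\alpha$, and $R_T\le\|\mathbf e\|^2+k$. For small $c$, the bounds below hold simultaneously with probability tending to one. They follow from chi-square tail bounds and a union bound over at most $(p+1)^d$ models.

*Case I: Non-supermodels.* By (D3), the residual sum of squares is at least $\sigma^2+\theta$ times a chi-square variable with at least $n-d$ degrees of freedom. Thus $R_\alpha\ge n(\sigma^2+\theta/2)$, while $R_T\le n(\sigma^2+\theta/4)$. The posterior ratio of $\alpha$ to $T$ is at most $p^k(1+2ng_n)^{k/2}e^{-c_1n}$, where $c_1>0$ does not depend on $c$. This tends to zero if $c$ is small.

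*Case II: Strict supermodels.* The projection of $\mathbf e$ on the span of $\mathbf X_\alpha$ has squared norm at most $3d\sigma^2\log p$. Hence
$$R_\alpha\ge\|\mathbf e\|^2-3d\sigma^2\log p\ge n\sigma^2/2,$$
and so $(R_T/R_\alpha)^{n/2}\le p^{4d}$ for large $p$.

Take $l\in\alpha\setminus T$, and let $\tau^2=\mathrm{Var}(X_l\mid X_T)$. Some coefficient in the regression of $X_l$ on $X_T$ has absolute value at least $(1-\tau)/k$. Replacing the corresponding active covariate by $X_l$ and using (D3) gives $\sqrt\theta(1-\tau)\le k\tau$. So $\tau$ is bounded away from zero.

The squared distance of column $l$ from the span of $\mathbf X_T$ is therefore at least $c_2n$ for a constant $c_2>0$. The determinant for $\alpha$ then exceeds that for $T$ by a factor of at least $c_2ng_n=c_2p^{8d}$. The posterior ratio is $O(1/p)$, uniformly in $\alpha$. ∎
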